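# Towers of Exponentials: The Sample Complexity of Learning Epistasis on a Hidden Coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinstein, Amin, Frazer and Marks showed that shared ancestry obstructs the estimation of fitness from sequence data, and that fitting a misspecified model can undo part of the damage. We ask how much any estimator can undo with a finite dataset. We consider binary sequences of length $L$ that evolve by known mutation–selection dynamics along an unobserved Kingman coalescent. The landscape has bounded mutation effects and interactions of order at most a fixed $k\ge2$. For large $L$, the number of sequences needed to estimate the order-$k$ coefficients to a small fixed total squared error is a tower of exponentials of height exactly $2k-1$. For Potts couplings it is $\exp\exp\exp\Theta(L)$, whereas polynomially many independent sequences would suffice. We also determine the minimax error, up to constant factors, from this threshold up to towers of any fixed height. The lower bound extends to estimating the stationary distribution in Kullback–Leibler divergence, so it limits every method of phylogenetic correction in this model.

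## 1 Introduction

Fitness models are trained on sequences that are related by descent. Weinstein et al. [2022] described the consequences using joint fitness and phylogeny models (JFPMs). The data follow a random distribution $p_0$, while fitness is encoded in a different distribution $p^\infty$, the stationary distribution of the evolutionary dynamics. They proved that an unrestricted landscape is not identifiable. They also proved that projecting $p_0$ onto a log-convex model that contains $p^\infty$ but not $p_0$ brings it closer to $p^\infty$, and called this a blessing of misspecification.

These results leave a quantitative question. Suppose that we know the right model for $p^\infty$, the dynamics, and the prior over phylogenies, and that computation is free. How much data would accurate fitness estimation then require? In this article we answer the question for the highest-order epistatic coefficients of a binary landscape with bounded mutation effects. We use the Kingman coalescent and Sella–Hirsh dynamics, the combination simulated by Weinstein et al.

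**Technical summary** Write $\exp_r$ for the $r$-fold iterate of the exponential. Fix the interaction order $k\ge2$ and an integer $r\ge2k-1$. We show that, for large $L$, the minimax squared error in the order-$k$ coefficients from $N=\lceil\exp_r(t)\rceil$ sequences is of order

$$\rho_r(t):=\frac{L^{2k-1-r}}{\log(1+t/L)},\qquad L\le t\le e^L. \tag{1}$$

Thus exponentiating the size of the dataset divides the error by about $L$. First, we construct an urn that has exactly the same sampling distribution as the coalescent, but in which mutations to common sequences are hidden among resampling events (Sec. 3). Second, we use it to show that Fisher information is controlled by a weighted count of *distinct* sequences. This gives the lower bound (Thm. 3.1). Third, we show that the bound is attained (Sec. 4). The estimator is a convex regression on the doubly logarithmic frequencies of rare sequences, and it does not reconstruct the tree (Sec. 6).

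## 2 Models of Fitness and Phylogeny

**Landscapes** Sequence space is $\{-1,1\}^L$ with the Hamming distance. We write $x\sim y$ for neighbors, $x\oplus U$ for $x$ with the sites in $U$ flipped, and $x^T=\prod_{i\in T}x_i$. Fix $k\ge2$ and $b>0$.

**Assumption 2.1** (Bounded order and effects). *The log fitness belongs to the class $\mathcal F$ of functions*

$$f(x)=\sum_{1\le|T|\le k}f_T\,x^T\quad\text{with}\quad|f(x)-f(y)|\le b\ \text{ for all }x\sim y.$$

The target is $\theta(f)=(f_T)_{|T|=k}\in\mathbb R^d$, where $d=\binom Lk$. For $k=2$ these are the couplings of a two-letter Potts model.

**Assumption 2.2** (Dynamics). *A lineage moves from $x$ to a neighbor $y$ at rate $Q(x,y)=g(f(y)-f(x))$. The function $g:\mathbb R\to(0,\infty)$ is known, does not depend on $L$, is continuously differentiable with $g'>0$, and satisfies $g(z)=e^zg(-z)$.*

By detailed balance, $p^\infty\propto e^f$. The large-population dynamics of Sella and Hirsh [2005] correspond to $g(z)=\mu z/(1-e^{-z})$, with the population-size factor absorbed into $f$. All rates lie between $q_-=g(-b)$ and $q_+=g(b)$.

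**Assumption 2.3** (Phylogeny). *The tree is a Kingman [1982] coalescent in which each pair of lineages merges at rate one. The root is drawn from $p^\infty$. Only the leaf sequences $X_{1:N}$ are observed.*

**Risk** Let $\mathcal R(N,L)$ be the infimum of all $\varepsilon$ for which some estimator satisfies

$$\mathbb P_f\big(|\hat\theta(X_{1:N})-\theta(f)|^2\le\varepsilon\big)\ge\tfrac12\quad\text{for every }f\in\mathcal F .$$

Here $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change between occurrences, and may depend on $k,b,g$ and the tower height $r$. We write $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. This is at most the KL divergence in either direction.

**Independent sequences** Without phylogeny the problem has polynomial sample complexity. The class $\mathcal F$ has dimension at most $L^k$, so a standard covering argument gives squared Hellinger error $O(L^k\log(LN)/N)$ [Birgé, 1983]. Comparing two landscapes on each subcube spanned by the sites in $T$ shows that $(f_T-f'_T)^2$ is at most a constant times the squared Hellinger distance between their stationary distributions.

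## 3 Limits of fitness estimation

In this section we show that the picture changes completely on a coalescent.

**Theorem 3.1** (Lower bound). *Under Assumptions 2.1–2.3, fix an integer $r\ge1$. There is $c>0$ such that, for all sufficiently large $L$, all $t\ge L$ and all $N\le\lceil\exp_r(t)\rceil$,*

$$\mathcal R(N,L)\ge c\min\Big\{1,\ \frac{L^{2k-1-r}}{\log(1+t/L)}\Big\}.$$

*The same bound holds when the estimator is an arbitrary distribution $\hat q$ and the loss is $\mathrm{Hel}^2(\hat q,p^\infty)$, $\mathrm{KL}(\hat q\|p^\infty)$ or $\mathrm{KL}(p^\infty\|\hat q)$.*

The proof is in Appx. A. The divergence $\mathrm{KL}(\hat q\|p^\infty)$ is the quantity reduced by the blessing of misspecification. The theorem says that no method can make it uniformly small from $\exp_{2k-1}(L)$ sequences.

The biological intuition is as follows. The population has a core of about $L$ common sequences. The tree has total length about $2\log N$, so a sequence of frequency $p$ produces a given neighbor only once $\log N$ is about $1/p$. Each further mutational step from the core therefore costs an exponential. At $N=\exp_r(L)$ the sample contains about $L^{r+1}$ distinct sequences, and each gives about one observation of a mutation rate. Only about $L^{r+1-k}$ of them differ from their core sequence at all $k$ sites of a given interaction. Summing the resulting variances over $L^k$ interactions gives $L^{2k-1-r}$.

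The main difficulty is to show that repeated mutations to the same sequence add almost no information. Revealing the tree and its mutations would give a bound that grows like $\log N$, which is far too large. We instead reveal a different history with the same endpoint.

**The resampling urn** Fix $a\in[0,1)$. Start with two copies of a sequence drawn from $p^\infty$. While there are $n$ individuals, a period we call *level $n$*, three kinds of event occur.

1. Each individual mutates according to $Q$.
2. For each ordered pair of individuals, the first copies the second at rate $a/2$.
3. At rate $(1-a)\binom n2$ the level ends, and a uniformly chosen individual is then duplicated.

For $a=0$ this is the usual description of the coalescent forward in time [Ethier and Griffiths, 1987].

**Proposition 3.2** (Resampling does not change the data). *For every $a\in[0,1)$, the sequence counts at the end of level $n$ have the same law as the counts of $X_{1:n}$.*

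*Proof.* Let $\mu_n$ be the law of the counts of $X_{1:n}$ and put $\lambda_n=\binom n2$. Let $\mathsf M$ be the mutation generator, and let $\mathsf U$ and $\mathsf D$ be the kernels that duplicate and delete a uniform individual. The case $a=0$ gives $\mu_n(\lambda_n-\mathsf M)=\lambda_n\mu_{n-1}\mathsf U$. Sampling consistency gives $\mu_n\mathsf D=\mu_{n-1}$. The resampling generator is $a\lambda_n(\mathsf{DU}-I)$, and

$$\mu_n\big[(1-a)\lambda_n-\mathsf M-a\lambda_n(\mathsf{DU}-I)\big]=(1-a)\lambda_n\,\mu_{n-1}\mathsf U .$$

This resolvent equation uniquely determines the law at the end of level $n$ from the law at the end of level $n-1$. Induct from $\mu_1=p^\infty$. □

Take $a=1/2$ and write $Z(x)$ for the count of $x$. The rate at which one copy of $u$ is replaced by a neighbor $y$ is

$$Z(u)\big(Q(u,y)+Z(y)/4\big). \tag{2}$$

Once $y$ is common, the second term hides the first.

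## 4 The bound is sharp

The intuition above suggests that every newly reached sequence carries usable information. This is true for enough of them to match Thm. 3.1.

**Theorem 4.1** (Upper bound). *Under Assumptions 2.1–2.3, fix an integer $r\ge2k-1$. There is $C$ such that the following holds for all sufficiently large $L$. If $L\le t\le e^L$ and $N=\lceil\exp_r(t)\rceil$, then for every $f\in\mathcal F$ the estimator $\hat f$ of Sec. 6 satisfies*

$$|\theta(\hat f)-\theta(f)|^2\le C\rho_r(t)$$

*with probability at least $0.9$. Consequently $\mathcal R(N,L)\asymp\rho_r(t)$.*

The proof is in Appx. B. Since $\exp_r(e^L)=\exp_{r+1}(L)$, the ranges for successive $r$ join without gaps.

**Corollary 4.2** (Sample complexity). *Under Assumptions 2.1–2.3, there are $c,C,\varepsilon_0>0$ such that, for each fixed $\varepsilon<\varepsilon_0$ and all sufficiently large $L$, the least $N$ with $\mathcal R(N,L)\le\varepsilon$ satisfies*

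$$\exp_{2k-1}\big(Le^{c/\varepsilon}\big)\le N\le\exp_{2k-1}\big(Le^{C/\varepsilon}\big).$$

*Proof.* Apply Thms. 3.1 and 4.1 with $r=2k-1$, where $\rho_r(t)=1/\log(1+t/L)$. □

In words, pairwise interactions cost three exponentials, and each further order of epistasis costs two more. There is no conflict with the non-identifiability theorem of Weinstein et al., which allows arbitrary alternative landscapes and phylogenies. Here the model is known and $L$ grows.

## 5 Related Work

The closest probabilistic work is by Kesten [1980], who found that the number of alleles in the stepwise mutation model grows extraordinarily slowly with population size. Donnelly and Kurtz [1996] recovered this through an urn, and proved similarly slow growth for the largest number of mutations along a lineage. The idea that successive mutational steps occur on iterated exponential scales belongs to that work. We add estimates in growing dimension, an information bound, and a matching estimator. To our knowledge, no tower-type sample complexity bound has been published for fitness estimation.

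In the infinite-alleles model, the number of distinct alleles is sufficient for the mutation rate [Ewens, 1972]. Our information bound is an analogue for parent-dependent mutation, where no such sampling formula is available. Terhorst and Song [2015] proved logarithmic minimax lower bounds for a different coalescent problem, demographic inference from the frequency spectrum.

On known trees, Ho and Ané [2013] and Ané et al. [2017] studied estimation for Ornstein–Uhlenbeck traits, and Ho et al. [2019] studied the rate of a binary trait. Qin and Colwell [2018] and Rodriguez Horta et al. [2019] proposed phylogenetic corrections for coupling inference. Bounds for learning Ising models are known from independent samples [Dagan et al., 2020] and from observed trajectories [Bresler et al., 2014]. Our final lower-bound step adapts the van Trees inequality [Gill and Levit, 1995], using a projection that depends on the data.

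## 6 Estimation Method

Suppose that a rare sequence $y$ has one neighbor $u$ that is much more frequent than the others. We show in Appx. B that

$$2\,p_0(u)\,Q(u,y)\,\log\frac1{p_0(y)}$$

is then very nearly a standard exponential variable. Fitness differences can therefore be read from $\log\log(1/p_0)$, with additive noise of known law.

Put $M=\log N$ and $\ell=\log M$. Let $\hat p$ be the empirical distribution of the first $\lceil M^2\rceil$ sequences, and $\tilde p$ that of all $N$.

**Selection** Select an ordered pair of neighbors $(u,y)$ if

$$M^{-1/2}\le\hat p(u)\le\ell^{-3},\qquad\hat p(v)\le e^{-L}\hat p(u)\ \text{ for all }v\ne u\text{ with }\operatorname{dist}(v,y)\le1. \tag{3}$$

Each $y$ is the second member of at most one selected pair.

**Response** With $\gamma$ denoting Euler's constant, set

$$Y_y=-\log\big(2\hat p(u)\log(1/\tilde p(y))\big)-\gamma,$$

and set $Y_y=0$ if this is undefined.

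**Fit** Let $\Psi$ be an antiderivative of $\log g$, and solve the convex program

$$\hat f\in\operatorname*{argmin}_{f'\in\mathcal F}\sum_{(u,y)\text{ selected}}\Big[\Psi\big(f'(y)-f'(u)\big)-Y_y\big(f'(y)-f'(u)\big)\Big]. \tag{4}$$

## 7 Discussion

Weinstein et al. argued that larger datasets alone will not deliver accurate fitness estimates. Eqn. 1 gives a sharp form of that argument for epistasis on a coalescent. The coefficients can be learned, but at a cost that no choice of model or algorithm can avoid.

The result has limits. The matching upper bound concerns the highest-order coefficients; for KL divergence we prove only the lower bound. The loss is summed over all interactions, so the theorem does not rule out coarser tasks such as ranking mutations or finding a few strong contacts. We treat two letters and fixed $k$ and $r$, and do not make the constants explicit. Finally, the tower comes from the logarithmic total length of Kingman's tree. Samples collected across time, or from populations with other genealogies, may be far more informative.

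## A Proof of Theorem 3.1

In both appendices, $\tau_n$ is the time at which level $n$ ends. The count and frequency of $x$ at time $s$ are $Z_s(x)$ and $F_s(x)$, and $F^{(n)}$ is the frequency vector just before $\tau_n$. We always take $L$ sufficiently large.

*Outline: First, we choose a prior. Second, we project onto landscapes that are flat near the early ancestors. Third, we bound the projected information by a weighted count of distinct sequences. Fourth, we bound that count. Finally, we convert information into error.*

Since data can be discarded, assume $N=\lceil\exp_r(t)\rceil$. Use the urn with $a=1/2$, in which level $n$ ends at rate $c_n=n(n-1)/4$. We reveal the path of counts up to $\tau_N$. By Prop. 3.2 and exchangeability, a random ordering of its final state has the law of $X_{1:N}$. We will use the identity

$$\mathbb E\int_{\text{level }n}\varphi(F_s)\,ds=c_n^{-1}\,\mathbb E\,\varphi(F^{(n)}),$$

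valid for any function $\varphi$.

### A.1 The prior

Let $\phi(x)=(x^T)_{|T|=k}$ and $f_\theta=\langle\theta,\phi\rangle$. For $x\sim y$ we have $|\phi(x)-\phi(y)|^2=4kd/L$. Define

$$G(\theta)=\max_{x\sim y}|f_\theta(x)-f_\theta(y)|,\qquad\mathcal Z(\theta)=2^{-L}\sum_xe^{f_\theta(x)}\ge1,$$

$$\chi(\theta)=\big(1-G(\theta)/b-|\theta|-\log\mathcal Z(\theta)\big)_+ .$$

The function $\chi$ is $C\sqrt d$-Lipschitz. Under $\mathrm{Normal}(0,\alpha^2I_d)$, the Gaussian maximal inequality over the $L2^L$ ordered edges gives $\mathbb EG\le C\alpha\sqrt d$. Also $\mathbb E|\theta|\le\alpha\sqrt d$ and $\mathbb E\log\mathcal Z\le\alpha^2d/2$. Choose $\alpha=c/\sqrt d$ so that $\mathbb E\chi\ge1/2$.

Let the prior $\pi$ be proportional to $\chi^2$ times this Gaussian density. It has compact support, on which $f_\theta\in\mathcal F$. Its normalizing constant is at least $1/4$, and its score is $-\theta/\alpha^2+2\nabla\chi/\chi$. Hence

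$$\mathbb E_\pi|\nabla\log\pi|^2\le C(d/\alpha^2+d)\le Cd^2. \tag{5}$$

### A.2 The projection

Let $n_0=\lfloor L/(4k)\rfloor$, and let $\mathcal A$ be the set of sequences present at the end of level $n_0$. Let $\Pi$ be the orthogonal projection onto those $\theta$ for which $f_\theta$ is constant on the ball of radius $k-1$ around each $x\in\mathcal A$. There are at most $n_0\sum_{j<k}\binom Lj\le d/2$ linear constraints, so $\operatorname{tr}\Pi\ge d/2$.

Take such a $\theta$ and $x\in\mathcal A$. Expand $f_\theta(x\oplus U)$ as a multilinear polynomial in the indicator of $U$. The coefficients of degrees $1,\dots,k-1$ vanish, so

$$f_\theta(x\oplus U)-f_\theta(x)=(-2)^k\sum_{T\subseteq U,\,|T|=k}\theta_Tx^T .$$

This has absolute value at most $2^{k+|U|/2}|\theta|$. With $w(y)=2^{\operatorname{dist}(y,\mathcal A)}$, it follows that

$$|\Pi(\phi(y)-\phi(u))|^2\le Cw(y)\quad\text{for }u\sim y. \tag{6}$$

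The average weight $W_s=\sum_xw(x)F_s(x)$ equals one at $\tau_{n_0}$. Resampling and duplication preserve its mean. A mutation at most doubles a weight, so the drift is at most $Lq_+W_s$. Its expectation at the end of any later level is therefore at most $\prod_{j>n_0}(1-Lq_+/c_j)^{-1}\le C$. Writing $I_s(y)=\sum_{u\sim y}Z_s(u)$, we obtain

$$\mathbb E\int_{\text{level }n}\sum_yw(y)I_s(y)\,ds\le CL/n\qquad(n>n_0). \tag{7}$$

### A.3 Information is controlled by distinct sequences

Fix $\theta$ in the support of $\pi$. The score of the path is the root score plus the usual compensated sum over jumps. The root score has squared norm at most $4d$. The jumps before $\tau_{n_0}$ contribute second moment at most $\sum_{n\le n_0}(nL/c_n)\,Cd/L\le Cd\log L$.

Let $S'$ be the part of the score after $\tau_{n_0}$. The projection $\Pi$ is known at that time. The martingale isometry and Eqns. 2 and 6 give

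$$\mathbb E|\Pi S'|^2=\mathbb E\int_{\tau_{n_0}}^{\tau_N}\sum_y\sum_{u\sim y}\frac{Z_s(u)\,|\Pi\nabla Q(u,y)|^2}{Q(u,y)+Z_s(y)/4}\,ds\le C\,\mathbb E\sum_yw(y)\int_{\tau_{n_0}}^{\tau_N}\frac{I_s(y)}{1+Z_s(y)}\,ds. \tag{8}$$

Put $n_1=\lceil(1+8q_+)L\rceil$. By Eqn. 7, the levels up to $n_1$ contribute $O(L)$ to Eqn. 8. Set $\sigma_y=n_1$ if $y$ is present at $\tau_{n_1}$. Otherwise let $\sigma_y$ be the level at which $y$ next appears. For $n\ge n_1$ define

$$\Lambda(n)=\mathbb E\sum_yw(y)\mathbf 1\{\sigma_y\le n\}.$$

**Lemma A.1.** $\mathbb E|\Pi S'|^2\le C(L+\Lambda(N))$.

*Proof.* Until $y$ appears, it does so at rate at least $q_-I_s(y)$. The parts of the integrals in Eqn. 8 between $\tau_{n_1}$ and appearance thus contribute at most $C\Lambda(N)$. It remains to show that the integral after appearance has conditional expectation $O(1)$.

Suppose that $Z_s(y)=z\ge1$ at a level $n>n_1$. Since $Lq_+\le(n-1)/8$, the upward and downward rates of this count satisfy

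$$r_+\ge\frac{z(n-z)}4+\frac{z(n-1)}4,\qquad r_-\le\frac{z(n-z)}4+\frac{z(n-1)}8 .$$

So $r_+-r_-\ge z(n-1)/8$ and $r_-\le3z(n-1)/8$. The drift of $\psi=1/(Z_s(y)+12)$ is

$$-\frac{r_+-r_--2r_-/(z+11)}{(z+12)(z+13)}\le-\frac{z(n-1)}{16(z+12)(z+13)}\le-c\,\frac{I_s(y)}{1+z},$$

because $I_s(y)\le n$. At $z=0$ the drift is at most $-q_-I_s(y)/156$, so the same bound holds. As $0\le\psi\le1/12$, Dynkin's formula completes the proof. □

### A.4 Counting distinct sequences

Let $\lg_j$ be the $j$-fold iterate of $x\mapsto\log(1+x)$, and put $\beta_j(n)=\log(2+\lg_j(n)/L)$.

**Lemma A.2.** *For every fixed $j\ge0$ and all $n\ge n_1$, we have $\Lambda(n)\le C_jL^{j+1}\beta_j(n)$.*

*Proof.* The bound on $W_s$ gives $\Lambda(n_1)\le CL$. Summing Eqn. 7 then proves the case $j=0$.

Suppose that $u$ appears at a level $\sigma>n_1$. Its frequency starts at $1/\sigma$, is preserved in mean by resampling and duplication, and has mutational drift at most $q_+$. The expected remaining time is $4/(\sigma-1)$. Its expected frequency at the end of this or any later level is therefore at most $C/\sigma$. Consequently the expected number of mutations from $u$ to a given neighbor, between its appearance and $\tau_n$, is at most $C(\log n)/\sigma$.

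Let $m=\max\{n_1,\lceil\log n\rceil\}$. If $\sigma_y\le n$, then either some $u$ within distance one of $y$ has $\sigma_u\le m$, or a neighbor with $\sigma_u>m$ mutates to $y$ between $\tau_m$ and $\tau_n$. The weights of neighbors differ by at most a factor of two. Hence

$$\Lambda(n)\le CL\,\mathbb E\sum_uw(u)\min\{1,m/\sigma_u\}=CL\sum_{i\ge m}\frac{m}{i(i+1)}\,\Lambda(i).$$

The function $\lg_j$ is concave and vanishes at zero, so $\beta_j(i)\le\beta_j(m)+\log(i/m)$ for $i\ge m$. The bound for $j$ thus gives $\Lambda(n)\le CL^{j+2}\beta_j(m)\le CL^{j+2}\beta_{j+1}(n)$. □

### A.5 From information to error

Let $S$ be the gradient in $\theta$ of the log joint density of $\theta$ and the path. Since $\lg_r(N)\le t+1$, the preceding bounds give

$$\mathbb E|\Pi S|^2\le\mathcal I:=C\big(d^2+L^{r+1}\log(1+t/L)\big).$$

Given an estimator $\hat\theta$ and $\delta>0$, define the vector field

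$$\Phi(\theta)=\min\big\{1,\,(2-|\theta-\hat\theta|/\delta)_+\big\}\;\Pi(\theta-\hat\theta).$$

Then $|\Phi|\le\delta$, and almost everywhere $\operatorname{div}\Phi\ge(d/2)\mathbf 1\{|\theta-\hat\theta|\le\delta\}-2$. For a fixed path and ordering, $\Pi$ and $\hat\theta$ do not depend on $\theta$, and the joint density is Lipschitz in $\theta$ with compact support. Integration by parts gives $\mathbb E\operatorname{div}\Phi=-\mathbb E\langle\Phi,\Pi S\rangle$. Therefore

$$\mathbb P(|\hat\theta-\theta|\le\delta)\le\frac{4+2\delta\sqrt{\mathcal I}}d .$$

For $\delta=d/(8\sqrt{\mathcal I})$ this is less than $1/2$. Since $d\asymp L^k$, the bound on $\mathcal R$ follows.

For the other losses, take $\theta,\theta'$ in the support of $\pi$. Put $v=f_\theta-\log\mathcal Z(\theta)$, define $v'$ likewise, and let $D=v-v'$. In this paragraph, norms and expectations refer to the uniform distribution on sequences. We have $\|v\|_2,\|v'\|_2\le2$ and $\|D\|_2\ge|\theta-\theta'|$. Bonami's inequality states that $\|D\|_4^2\le3^k\|D\|_2^2$ for polynomials of degree at most $k$ [O'Donnell, 2014, Chap. 9]. So $\mathbb E[D^2(|v|+|v'|)]\le4\cdot3^k\|D\|_2^2$. Jensen's inequality, with weights proportional to $D^2$, yields

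$$\mathrm{Hel}^2(p^\infty_\theta,p^\infty_{\theta'})\ge\tfrac14\mathbb E\big[D^2e^{-|v|-|v'|}\big]\ge\tfrac14e^{-4\cdot3^k}|\theta-\theta'|^2 .$$

Given $\hat q$, choose $\hat\theta$ in the support of $\pi$ to minimize $\mathrm{Hel}(\hat q,p^\infty_{\hat\theta})$. The triangle inequality gives $|\hat\theta-\theta|^2\le C\,\mathrm{Hel}^2(\hat q,p^\infty_\theta)$, so the lower bound transfers. □

## B Proof of Theorem 4.1

*Outline: First, we express the frequencies of rare sequences through independent exponential clocks. Second, we find many suitable common sequences. Third, we show that mutational paths from them supply many selected pairs, and that these pairs determine the order-$k$ coefficients stably. Finally, we analyze the regression.*

We now use the urn with $a=0$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, uniformly over $f$ and the stated parameter ranges.

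We may generate mutations from Poisson *marks*, placed at rate $q_+$ per site on each lineage. Each mark has an independent uniform label in $[0,1]$. A mark at site $i$ on a lineage in state $x$ takes effect if its label is below $Q(x,x\oplus i)/q_+$. Call a mark *sure* if its label is below $q_-/q_+$. We use three elementary facts.

**(F1)** Level $j$ adds an independent exponential amount of branch length, with mean $2/(j-1)$. By Kolmogorov's inequality, with probability $1-O(1/\nu)$ the length added between $\tau_\nu$ and any time in any level $n>\nu$ is within $1$ of $2\log(n/\nu)$.

**(F2)** The duplication ending level $j$ changes $F$ by a martingale increment of norm $O(1/j)$. Each mutation changes it by $O(1/j)$, and $O(L/j)$ mutations are expected at that level. Hence

$$\mathbb E\sup_{s\ge\tau_n}|F_s-F^{(n)}|\le C(n^{-1/2}+L/n).$$

So $F$ converges to a limit $p_0$. Drawing $N$ individuals at the end of level $n$ and letting $n\to\infty$ shows that we may take $X_{1:N}$ to be i.i.d. from $p_0$, given the urn.

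**(F3)** Single out an individual at a stopping time in level $n$. The limiting frequency of its descendants is $\mathrm{Beta}(1,n-1)$. Those with a later mark in their ancestry have expected limiting frequency at most $n^{-1}Lq_+\cdot2/(n-1)$. Thus, for $0<z<1$, its unmarked descendants have limiting frequency below $z/n$ with probability at most $C(z+L/(nz))$.

### B.1 Exponential clocks

Put $H(y)=\log(1/p_0(y))$ and $\lambda(y)=\sum_{u\sim y}p_0(u)Q(u,y)$.

**Lemma B.1.** *Let $\nu\ge L^5$, and let $\mathcal S$ be the set of sequences present at the end of level $\nu$. There are variables $(E_y)_{y\notin\mathcal S}$, independent standard exponentials given the history up to $\tau_\nu$, such that w.h.p.:*

1. *$|F^{(\nu)}-p_0|\le\nu^{-1/4}$.*
2. *Every $x\in\mathcal S$ has $p_0(x)\ge\nu^{-2}$. Every $y\notin\mathcal S$ next appears at a finite level $\sigma_y>\nu$, and $\sigma_y^{-3/2}\le p_0(y)\le\sigma_y^{-1/2}$.*
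3. *For every $y\notin\mathcal S$,*
$$|E_y-2\lambda(y)H(y)|\le C\lambda(y)\log(\nu H(y))+CL\nu^{-1/4}.$$

*Proof.* Use the random time change construction of jump processes [Ethier and Kurtz, 1986, Chap. 6]. Give each $y\notin\mathcal S$ an independent exponential $E_y$, and let it appear when $\int_{\tau_\nu}^s\sum_{u\sim y}Z_{s'}(u)Q(u,y)\,ds'$ reaches $E_y$. Any realization of the urn can be equipped with such clocks, on an enlarged probability space if necessary.

Apply (F2) and Markov's inequality at the levels $n=2^i\nu$. W.h.p., for all these $n$, the frequency vector stays within $n^{-1/4}$ of $p_0$ from the end of level $n$ onward. This gives part 1.

We have $\mathbb E|\mathcal S|\le CL\log\nu$. The first claim of part 2 follows from (F3) with $z=\nu^{-1/2}$ and a union bound. Next put $\Gamma_n=(L\log n)^2$, which is at most $\sqrt n$ for $n\ge\nu$. A sequence appearing at level $n$ has expected limiting frequency at most $C/n$, as in Lemma A.2. By Markov's inequality and (F3), that frequency lies outside $[1/(n\Gamma_n),\Gamma_n/n]$ with probability at most $C(1/\Gamma_n+L\Gamma_n/n)$. The expected number of such failures is at most

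$$C\sum_{n>\nu}\frac Ln\Big(\frac1{\Gamma_n}+\frac{L\Gamma_n}n\Big)=o(1).$$

If there are none, every neighbor of a sequence that has appeared has $\lambda>0$. The branch length diverges, so that neighbor appears too. This proves part 2.

Finally, replace $F_s$ by $p_0$ in the integral defining $E_y$. By (F1), each dyadic block of levels has length $O(1)$, so the total error is $O(L\nu^{-1/4})$. Thus

$$E_y=\lambda(y)\big(2\log(\sigma_y/\nu)+O(1)\big)+O(L\nu^{-1/4}).$$

Part 3 follows because $|\log\sigma_y-H(y)|\le\log\Gamma_{\sigma_y}\le C\log(\nu H(y))$. □

### B.2 Centers

Fix an integer $R\ge2k-1$ and put $J=2^{k-1}$. Call a site *blocked* for $x\in\mathcal S$ if some $x'\in\mathcal S$ within distance $2R$ of $x$ differs from $x$ at that site.

**Lemma B.2.** *There are $c,C_0>0$ with the following property. Fix any $A\ge2$, let $C_0L\le m\le L^A$, and take $\nu=\lceil m^{4(R+6)}\rceil$. For large $L$, with probability at least $0.97$, the set $\mathcal S$ contains disjoint sets $\mathcal C_1,\dots,\mathcal C_J$ of a common size $n_*\ge cL\log(m/L)$ such that:*

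1. *Each of their elements satisfies $1/(2m)\le F^{(\nu)}(x)\le1/L$.*
2. *For any $x^1\in\mathcal C_1,\dots,x^J\in\mathcal C_J$, every vector in $\{-1,1\}^J$ equals $(x^1_i,\dots,x^J_i)$ for at least $cL$ sites $i$.*
3. *Each $x\in\mathcal S$ has at most $\sqrt L$ blocked sites, and each site is blocked for at most $\sqrt L$ elements of $\mathcal S$.*

*Proof.* Put $\kappa=\log L$ and consider the tree up to $\tau_\nu$. W.h.p. it has length $O(\kappa)$, and no site carries more than $\kappa^2$ marks. Cut it at time $\tau_\nu-\kappa^2/L$, and call the subtrees after the cut *families*.

*Families are small.* Let $n'=\lfloor L/\kappa^2\rfloor$. The time $\tau_\nu-\tau_{n'}$ concentrates around $2/n'$, so w.h.p. each family descends from one individual of level $n'$. The fraction descended from such an individual is a martingale whose limit $V$ is $\mathrm{Beta}(1,n'-1)$, and $\mathbb Ee^{n'V/2}\le C$. By Doob's inequality, w.h.p. none of these fractions ever exceeds $\kappa^2/n'$. Every family then has length $O(\kappa^5/L)$, and w.h.p. carries at most $\kappa^6$ marks.

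*Families are separated.* Take two leaves in different families, and condition on the tree and the marks before the cut. If their ancestors at the cut agree at a site, a single sure mark with no other mark there forces the leaves to differ. If the ancestors disagree, the absence of marks does so. These events are independent across sites, and each has probability at least $c\kappa^2/L$. A Chernoff bound and a union over $\nu^2$ pairs show that w.h.p. all such leaves are at distance greater than $2R$.

It follows that a site can be blocked for $x$ only if the family of $x$ carries a mark there. A family has at most $\kappa^6+1$ distinct sequences. This proves part 3.

*Clades.* Call the descendants of each of the $J$ individuals of level $J$ a *clade*. The clade fractions form a Pólya urn. So there is a constant $\delta>0$ such that, with probability at least $0.99$, all clade fractions always exceed $\delta$ and $\tau_{J+1}-\tau_J\ge\delta$. Work on this event.

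Given one leaf in each clade, their final ancestral segments of duration $\delta$ are disjoint. Condition on the tree and the earlier marks. At each site, independently and with probability at least $c$, zero or one sure mark on each segment forces any prescribed vector of letters. A Chernoff bound and a union over $2^J\nu^J$ choices show that w.h.p. part 2 holds for all such tuples of leaves.

*Candidates.* Let $C_1$ be a large constant and take $C_0\ge C_1^8$. By (F1), w.h.p. the levels between $C_1L$ and $m/C_1$ have total length at least $\log(m/L)$. Each clade then w.h.p. has at least $(q_-\delta/2)L\log(m/L)$ sure marks in these levels.

Call such a mark a *candidate* if its subsequently unmarked descendants have limiting frequency at least $1/m$. By (F3) with $z=C_1^{-1/2}$, the expected number of marks failing this test is at most $CC_1^{-1/2}L\log(m/L)$. Choose $C_1$ so that, with probability at least $0.99$, at most $(q_-\delta/4)L\log(m/L)$ fail.

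For each candidate, choose a leaf for which it is the most recent mark. By Lemma B.1, w.h.p. the sequences of all these leaves have $F^{(\nu)}\ge1/(2m)$.

*Distinctness.* Suppose that two chosen leaves have the same sequence. They lie in one family, and the path between them contains at least one of the two candidates. That mark is sure, so another mark on the path must be at the same site.

Given the positions of the marks on the tree, their sites are independent and uniform. The conditional expected number of pairs sharing a family and a site is therefore at most $L\kappa^2\cdot\kappa^6/L=\kappa^8$. W.h.p. at most $\kappa^9$ families contain such a pair. Discard the at most $\kappa^9(\kappa^6+1)$ candidates whose leaves lie in them. Also discard the at most $L$ sequences with $F^{(\nu)}>1/L$. If $C_0$ is large, each clade retains at least $cL\log(m/L)$ distinct sequences. □

The conclusion of Lemma B.2 depends only on $F^{(\nu)}$. We choose the sets $\mathcal C_j$ as functions of $F^{(\nu)}$, so the clocks remain independent exponentials given these sets. We call their elements *centers*. By Lemma B.1, w.h.p. every center has $1/(3m)\le p_0(x)\le2/L$.

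### B.3 Paths that yield selected pairs

**Parameters** Two constants $C_2,C_3\ge1$ will be fixed below, independently of $A$. Put $(R,t')=(r,t)$ if $t\le L^A$, and $(R,t')=(r+1,\log t)$ otherwise. All constants are chosen to work for both values of $R$. Then $N=\lceil\exp_R(t')\rceil$ and $A\log L\le t'\le L^A$. Set

$$m=\max\Big\{C_0L,\frac{t'}{2C_2}\Big\},\qquad\eta=\frac{t'}{2C_2m}\le1,\qquad\nu=\lceil m^{4(R+6)}\rceil .$$

Either $\eta=1$, or $m=C_0L$ and $\eta L=t'/(2C_0C_2)$. Choosing $A$ last and large enough, we obtain in both cases

$$\eta L\ge C_3\log m,\qquad L^R\,\eta\log(m/L)\ge cL^r\log(1+t/L). \tag{9}$$

Note also that $\ell\ge e^L$, because $r\ge3$ and $t\ge L$.

**Frequencies near $\mathcal S$** W.h.p. $|\mathcal S|\le L^{3/2}$, and every $y\notin\mathcal S$ within distance $R$ of $\mathcal S$ has $E_y\ge L^{-R-3}$. Work on this event and on those of Lemmas B.1 and B.2. Since $H(y)\ge\frac12\log\nu$, part 3 of Lemma B.1 gives, for these $y$,

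$$cE_y/\lambda(y)\le H(y)\le C\big(E_y/\lambda(y)+\log\nu\big). \tag{10}$$

Let $\omega_j$ be the largest value of $p_0$ at distance at least $j$ from $\mathcal S$. Then $\omega_1\le\nu^{-1/2}$. For $1\le j<R$, let $y$ be the first sequence at distance at least $j+1$ to appear after $\tau_\nu$. Its distance is exactly $j+1$, and $\lambda(y)\le Lq_+\omega_j$. By part 2 of Lemma B.1, every later arrival $y'$ has $H(y')\ge H(y)/3$. Eqn. 10 thus gives

$$\log(1/\omega_{j+1})\ge L^{-R-5}/\omega_j\ge2\omega_j^{-1/2}.$$

By induction,

$$\omega_j\le\big(\exp_{j-1}(m^2)\big)^{-2}\qquad(1\le j\le R). \tag{11}$$

**Good lists** Take a center $x$ and an ordered list of $R+k-1$ distinct sites that are not blocked for $x$. For a set $U$ of positions in the list with $|U|\le R$, let $y_U$ be $x$ with those sites flipped. The definition of blocking has two consequences.

- The unique nearest point of $\mathcal S$ to $y_U$ is $x$.
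- Flipping any further site in $y_U$ leaves it at distance at least $|U|$ from $\mathcal S$.

Indeed, points of $\mathcal S$ within distance $2R$ of $x$ agree with $x$ on the list, and all other points are too far away.

Let $B$ be a large constant. Call the list *good* for $x$ if

$$E_{y_{\{1\}}}\in[\eta B,2\eta B],\qquad E_{y_U}\in[B^{\max U},2B^{\max U}]\ \text{ for all other nonempty }U\text{ with }|U|\le R .$$

Given the history up to $\tau_\nu$, this has probability at least $c\eta$. By the first consequence above, different centers use disjoint sets of clocks.

**Lemma B.3.** *For a good list and nonempty $U$ with $|U|\le R$, put $U^-=U\setminus\{\max U\}$ and $u=y_{U^-}$. Then:*

1. *Every $v\ne u$ within distance one of $y_U$ has $p_0(v)\le p_0(u)^2$.*
2. *$H(y_U)\asymp E_{y_U}/p_0(u)$, with constants independent of $B$.*
3. *If $|U'|=|U|$ and $U'$ follows $U$ lexicographically, then $H(y_{U'})\ge2H(y_U)$.*

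*Proof.* Induct on $j=|U|$. Part 2 for smaller sets, together with $p_0(x)\ge1/(3m)$, gives $1/p_0(u)\le\exp_{j-1}(m^2)$. Eqn. 11 now proves part 1 for all $v$ at distance at least $j$ from $\mathcal S$. The remaining $v$ have the form $y_V$, where $V\subset U$ has size $j-1$. Among such sets $U^-$ is lexicographically first, so part 3 at size $j-1$ applies.

Since $p_0(u)\le2/L$, part 1 gives $q_-p_0(u)\le\lambda(y_U)\le3q_+p_0(u)$. Hence $E_{y_U}/\lambda(y_U)\ge c\eta L\ge\log\nu$ if $C_3$ is large. Part 2 follows from Eqn. 10.

For part 3, suppose first that $U$ and $U'$ have the same parent $u$. Their clocks then have ratio at least $B/2$, and it suffices to choose $B$ large. Otherwise $j\ge2$, and by induction the parent of $y_{U'}$ has frequency at most $p_0(u)^2$. The ratio $H(y_{U'})/H(y_U)$ is then at least $cB^{-R-k}/p_0(u)$, which exceeds $2$ for large $L$. □

If $1\in U$ and $|U|=j$, iterating part 2 gives

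$$\exp_j(c\eta L)\le1/p_0(y_U)\le\exp_j(C_2\eta m).$$

This fixes $C_2$. We have $C_2\eta m=t'/2$, and $e^{c\eta L}\ge4t'$ for large $L$. Therefore, when $1\in U$ and $|U|=R$, the parent $u=y_{U^-}$ satisfies

$$2M^{-1/2}\le p_0(u)\le\tfrac12\ell^{-3}.$$

Also $\mathbb E|\hat p-p_0|^2\le M^{-2}$, so w.h.p.

$$|\hat p-p_0|\le M^{-3/4}. \tag{12}$$

Together with part 1 of Lemma B.3, this shows that all such pairs $(y_{U^-},y_U)$ satisfy the selection rule in Eqn. 3.

### B.4 The selected pairs determine the coefficients

For a polynomial $h$ of degree at most $k$, let $\Delta h$ be the vector of differences $h(y)-h(u)$ over selected pairs.

**Lemma B.4.** *With probability at least $0.96$, every such $h$ satisfies*

$$|\Delta h|^2\ge c\,\eta\,n_*L^{R-k}\sum_{|T|=k}h_T^2 .$$

*Proof.* A *frame* is a tuple $\mathbf i=(i_1,i_1',\dots,i_{k-1},i_{k-1}',l)$ of distinct sites. For $e\in\{0,1\}^{k-1}$, let $T_e$ consist of $l$ and one site from each pair: $i_j$ if $e_j=0$, and $i'_j$ if $e_j=1$. Define

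$$D(\mathbf i,x)=\sum_e(-1)^{|e|}x^{T_e}h_{T_e},$$

where $|e|$ is the number of ones in $e$. This depends on $x$ only through its restriction to the frame. For any tuple $W$ of $R-k$ further distinct sites,

$$\sum_e(-1)^{|e|}\Big[h(x\oplus W\oplus T_e)-h\big(x\oplus W\oplus(T_e\setminus\{l\})\big)\Big]=(-2)^kD(\mathbf i,x). \tag{13}$$

To see this, note that a monomial survives on the left only if it contains $l$ and exactly one site of each pair. Since its degree is at most $k$, it must be one of the $T_e$.

If the concatenated list $(W,\mathbf i)$ is good for $x$, all differences in Eqn. 13 belong to selected pairs. Here we use that $W$ is nonempty and that $l$ is last in the list.

*Recovering one coefficient.* Group the centers into $n_*$ disjoint teams, each with one member from every $\mathcal C_j$. Say that a team *resolves* a frame if the vector $(x_{i_j}x_{i'_j})_{j<k}$ takes all $J$ possible values as $x$ ranges over the team. In that case

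$$\frac1J\sum_{x\text{ in the team}}x^{T_0}D(\mathbf i,x)=h_{T_0}. \tag{14}$$

Fix a $k$-set $T$ and an ordering $(i_1,\dots,i_{k-1},l)$ of it. There are at most $L^{k-1}$ ways to complete it to a frame. By part 2 of Lemma B.2, every team resolves at least $cL^{k-1}$ of them: choose each $i'_j$ among the sites with the required column of letters. By averaging, at least $cL^{k-1}$ of these frames are each resolved by at least $cn_*$ teams. For each such frame, the pigeonhole principle gives $c_*n_*$ resolving teams with identical restrictions to it, for a constant $c_*>0$.

Call a pair consisting of a frame and a restriction *popular* if at least $c_*n_*$ centers have that restriction. Eqn. 14 implies

$$\sum_{\text{popular}}D^2\ge cL^{k-1}\sum_{|T|=k}h_T^2. \tag{15}$$

*Counting good lists.* Condition on the history up to $\tau_\nu$ and fix a popular pair. By part 3 of Lemma B.2, at least $c_*n_*/2$ of its centers have no blocked site in the frame. For each of these centers, divide the number of $W$ for which $(W,\mathbf i)$ is good by $L^{R-k}$. The resulting variables are independent, lie in $[0,1]$, and have means at least $c\eta$.

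By a Chernoff bound, there are at least $c\eta n_*L^{R-k}$ good choices of $(x,W)$, except with probability $e^{-c\eta L}$. There are at most $(2L)^{2k-1}$ popular pairs. By Eqn. 9, if $C_3$ is large then w.h.p. the count holds for all of them.

*Summation.* Square Eqn. 13, apply Cauchy–Schwarz, and sum over these good triples $(x,W,\mathbf i)$. A selected pair $(u,y)$ occurs in at most $CL^{k-1}$ triples, because $y$ determines $x$ and $R$ of the $R+k-1$ sites. Thus

$$CL^{k-1}|\Delta h|^2\ge c\,\eta\,n_*L^{R-k}\sum_{\text{popular}}D^2 .$$

Combine this with Eqn. 15. □

### B.5 The regression

We need noise that is independent of the selection. Apply Lemma B.1 a second time to the same urn, at level $\nu'=\lceil M^{12}\rceil$. Call the resulting set $\mathcal S'$ and the clocks $E'_y$.

**Selected sequences lie outside $\mathcal S'$** Let $(u,y)$ be any selected pair. By Eqns. 3 and 12,

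$$\lambda(y)=\hat p(u)Q(u,y)\big(1+O(Le^{-L})\big). \tag{16}$$

We have $p_0(u)\ge M^{-1/2}/2>\omega_R$ by Eqn. 11, so $y$ is within distance $R$ of $\mathcal S$. Also $p_0(y)\le2\ell^{-3}<\nu^{-2}$, so $y\notin\mathcal S$. Eqn. 10 therefore gives $H(y)\ge cL^{-R-3}\ell^3>2\log\nu'$. By part 2 of Lemma B.1, $y\notin\mathcal S'$.

**The responses** Since $2^Le^{-L}\to0$, w.h.p. every $E'_y$ lies in $[e^{-L},L]$. For a selected pair, part 3 of Lemma B.1 at level $\nu'$ first gives $H(y)\le CLM^{1/2}$. Substituting this back gives

$$|E'_y-2\lambda(y)H(y)|\le C\ell^{-2}\le Ce^{-2L}.$$

In particular $p_0(y)\ge N^{-1/2}$. W.h.p. $\tilde p$ is within a factor of two of $p_0$ at all such sequences, so $\log(1/\tilde p(y))=H(y)+O(1)$. With Eqn. 16, we conclude that

$$Y_y=\log Q(u,y)+\xi_y+\zeta_y,\qquad\xi_y=-\log E'_y-\gamma,\qquad|\zeta_y|\le CLe^{-L}. \tag{17}$$

Each $\xi_y$ has mean zero and variance $\pi^2/6$. There are at most $2^L$ selected pairs, so $|\zeta|^2=o(1)$.

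**Independence** By part 1 of Lemma B.1, w.h.p. the total variation distance between $p_0$ and $F^{(\nu')}$ is at most $2^{L/2}M^{-3}$. Given the urn and all clocks, couple the first $\lceil M^2\rceil$ observations maximally with an i.i.d. sample from $F^{(\nu')}$. The two samples agree w.h.p.

Apply the selection rule to the second sample, and retain only pairs with $y\notin\mathcal S'$. W.h.p. this gives exactly the selected pairs. Given the second sample and the history up to $\tau_{\nu'}$, these pairs are fixed, and their $\xi_y$ are independent with the law above. Let $P$ be the orthogonal projection onto the space of vectors $\Delta h$ on these pairs. Its rank is at most $L^k$, so $\mathbb E|P\xi|^2\le(\pi^2/6)L^k$. Hence $|P\xi|^2\le CL^k$ with probability at least $0.99$.

**Conclusion** Put $h=\hat f-f$. On $[-b,b]$ we have $\Psi''=g'/g\ge c$. Comparing the objective in Eqn. 4 at $\hat f$ and at $f$, and using Eqn. 17, gives

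$$c|\Delta h|^2\le\langle\xi+\zeta,\Delta h\rangle\le(|P\xi|+|\zeta|)\,|\Delta h| .$$

So $|\Delta h|^2\le CL^k$. By Lemma B.4 and Eqn. 9,

$$|\theta(\hat f)-\theta(f)|^2\le\frac{CL^k}{\eta L\log(m/L)\,L^{R-k}}\le\frac{CL^{2k-1-r}}{\log(1+t/L)} .$$

The total failure probability is at most $0.05+o(1)$. For $r\ge2k-1$ we have $\rho_r(t)\le1/\log2$, so Thm. 3.1 supplies the matching lower bound. □
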